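# A Short Analysis of Cycle Augmentation for Minimum Cost Multicommodity Flows on a Ring with Normal Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a ring with integer capacities and demands and with *normal* path costs, a class that includes nonnegative edge costs. Shepherd and Zhang showed that a feasible multicommodity flow on such a ring can be turned into a half-integral flow of minimum cost, in polynomial time, by rerouting at most two demands at a time. They also obtained a dual certificate, and an integral routing of no greater cost once every capacity is raised by one. We give a short, self-contained proof of these results. It rests on one observation: if four paths of the ring, none inside another, cover a set of edges twice, then they split into two pairs that each cover the set. This lets us build the certificate one edge at a time. The same construction shows that, with ties suitably broken, $k^2$ augmentations suffice for $k$ demands. The two preprocessing routines of the original algorithm are not needed.

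**Keywords:** *Multicommodity flow, ring networks, cycle cancelling, half-integrality, circular arcs.*

## 1 Introduction

An instance of multicommodity flow on a *ring* consists of an undirected cycle $G=(V,E)$, with nodes $0,1,\ldots,n-1$ in clockwise order, integer capacities $u:E\to\mathbb Z_+$, and $k$ *demands*. A demand asks for a positive integer amount of flow between two nodes, and no two demands join the same nodes. Each demand can use two paths, and $\mathcal P$ denotes the set of all $2k$ of these. We identify a path with its edge set. For $P\in\mathcal P$ we write $\bar P=E\setminus P$ for the other path of the same demand, and $h(P)$ for the amount demanded.

A *flow*, or *routing*, is a function $x:\mathcal P\to\mathbb R_+$ with

$$x(P)+x(\bar P)=h(P)\quad\text{for every }P\in\mathcal P. \tag{1}$$

The *load* of an edge $\alpha$ is $l(\alpha)=\sum_{P\ni\alpha}x(P)$, and $x$ is *feasible* if

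$$l(\alpha)\le u(\alpha)\quad\text{for every }\alpha\in E. \tag{2}$$

Much of the work on ring routing was prompted by SONET networks and concerns feasibility or the maximum load [3, 7, 11]. Costs have been studied more recently in connection with rounding to unsplittable flows [9]. For the exact minimum cost problem, Shepherd and Zhang [8] gave a combinatorial algorithm in the spirit of Klein's cycle cancelling method [2]. It applies to *normal* path costs, defined in Section 2.2. With such costs, and starting from a feasible flow, it finds a half-integral optimum and a certificate of optimality in polynomial time.

The analysis in [8] has several stages. Two routines first put the flow into a special form. Optimality is then proved by building an auxiliary digraph, reducing its negative cycles to pairs of paths, and converting a potential into a certificate. The running time is bounded separately, by a case analysis of the positions of two successive pairs. We know of no other proof.

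Our purpose is to prove the same theorem with much less work. We keep the main loop of [8] and run it directly from any feasible flow. A statement about four paths (Lemma 6) shows that the dual variables can be chosen one at a time, each as small as possible (Lemma 7). This one construction gives optimality, the certificate and the running time. There is no auxiliary digraph and no case analysis of configurations.

Several ingredients are borrowed. The augmentation step, the pivot rule and the idea of perturbing the costs are from [8]. The proof of half-integrality and rounding is adapted from [8], which follows [7]. Sorting circular arcs and dealing them out in turn is familiar from the colouring of circular-arc graphs [5, 10]. Lemma 7 is a form of Fourier–Motzkin elimination [6], and its use for the running time follows the approximate optimality argument of Goldberg and Tarjan [1]. What we add is that four paths suffice to carry the elimination through, and that this replaces both of the long arguments in [8].

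## 2 Minimum Cost Flows on a Ring

### 2.1 Feasibility

By the theorem of Okamura and Seymour [4], a ring has a feasible flow if and only if the total capacity of any two edges is at least the total demand that their removal separates. Schrijver, Seymour and Winkler [7] find such a flow by an efficient combinatorial method. As in [8], we take a feasible flow to be part of the input. It need not be half-integral. The proofs below use no outside results.

### 2.2 The Augmentation Algorithm

#### The Cost Function

Each path $P\in\mathcal P$ has a real cost $w(P)$. We seek a feasible flow minimizing $w(x)=\sum_P w(P)x(P)$. The function $w$ is *normal* if

$$w(P)+w(Q)\le w(\bar P)+w(\bar Q)\quad\text{for all node-disjoint }P,Q\in\mathcal P.$$

(In [8] this inequality is also applied to edge-disjoint paths with a common end. We do not need that case.)

The *quality* of $P$ is $q(P)=w(\bar P)-w(P)$, the change in cost when one unit moves from $P$ to $\bar P$. Thus $q(\bar P)=-q(P)$. We say that $P$ is *inside* $Q$ if $P$ is a subpath of $Q$ containing neither end node of $Q$. This is the same as $P$ and $\bar Q$ being node-disjoint, so normality says exactly that

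$$q(P)\ge q(Q)\quad\text{whenever }P\text{ is inside }Q. \tag{3}$$

For edge weights $z:E\to\mathbb R_+$ and $A\subseteq E$, let $z(A)=\sum_{\alpha\in A}z_\alpha$. The cost function $w+z$ gives $P$ the cost $w(P)+z(P)$, and hence the quality

$$q_z(P)=q(P)+z(\bar P)-z(P).$$

Since $z(\bar P)-z(P)$ can only decrease as $P$ grows, *if $w$ is normal then so is $w+z$.* In particular, nonnegative edge costs are normal.

#### Algorithm Description

Fix a feasible flow $x$. A path $P$ is *used* if $x(P)>0$, and an edge $\alpha$ is *tight* if $l(\alpha)=u(\alpha)$. A *certificate of optimality* for $x$ is a vector $z:E\to\mathbb R_+$ that is positive only on tight edges and has $q_z(P)\ge0$ for every used path $P$.

**Proposition 1** *A feasible flow with a certificate of optimality has minimum cost.*

**Proof:** Under $w+z$, the flow $x$ uses only cheapest paths. So every feasible flow $y$ satisfies

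$$w(x)+z\cdot u=(w+z)(x)\le (w+z)(y)\le w(y)+z\cdot u.\qquad\square$$

**Pairs:** A *pair* $\{P,Q\}$ consists of two paths of $\mathcal P$, possibly equal. It *covers* a set $T$ of edges if $T\subseteq P\cup Q$. Its *cost* is $C(P,Q)=q(P)+q(Q)$. Writing $C_z$ for the cost under $w+z$, we have

$$C_z(P,Q)=C(P,Q)+2z(\bar P\cap\bar Q)-2z(P\cap Q). \tag{4}$$

A pair is *used* if both of its paths are used. It is *augmenting* if it is used and covers the set of tight edges. A *negative pair* is an augmenting pair of negative cost.

**Augmenting:** Let $\{P,Q\}$ be a negative pair. Then $Q\ne\bar P$, since $C(P,\bar P)=0$. Move $\epsilon$ units from $P$ to $\bar P$ and $\epsilon$ units from $Q$ to $\bar Q$, so that $2\epsilon$ units move if $P=Q$. The load rises by $2\epsilon$ on $\bar P\cap\bar Q$, falls by $2\epsilon$ on $P\cap Q$, and is unchanged elsewhere. As $\bar P\cap\bar Q$ has no tight edge, some $\epsilon>0$ keeps the flow feasible. Let $Augment(x,P,Q)$ be the flow obtained with the largest such $\epsilon$. In this flow the pair $\{P,Q\}$ is no longer augmenting.

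> **CANCEL**$(x)$
> While (there is a negative pair)
> &emsp; Choose a negative pair $\{P,Q\}$ of least cost
> &emsp; $x:=Augment(x,P,Q)$
> EndWhile
> Output$(x)$

Call $w$ *generic* if it is normal and the pairs $\{P,Q\}$ with $Q\neq\bar P$ all have different costs. Comparing $\{P,P\}$ with $\{Q,Q\}$ shows that distinct paths then have distinct qualities. Lemma 9 makes any normal cost function generic by breaking ties. We can now state the theorem of Shepherd and Zhang, with an explicit bound on the number of steps.

**Theorem 2** *Suppose we are given a ring with integer capacities, $k$ integer demands, a normal cost function $w$, and a feasible flow. With ties broken as in Lemma 9,* CANCEL *stops after at most $k^2$ augmentations. Its output $x$ has the following properties.*

1. *It is half-integral and its loads are integers.*
2. *It has minimum cost under $w$, and a certificate of optimality can be computed from it.*
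3. *It can be rounded to an integral routing of cost at most $w(x)$ that exceeds no capacity by more than one.*

*For rational input, all of these computations take polynomial time.*

#### Proof of Correctness

We first study flows with no negative pair, leaving termination to Section 2.3. The geometry of the ring enters through the following fact.

**Fact 3** *A list of paths, none inside another and with repetitions allowed, can be ordered so that the paths containing any given edge are cyclically consecutive.*

**Proof:** Traverse each path clockwise. Sort the paths by first node, and those with the same first node by increasing length. Rotating the node labels only rotates this list, so it suffices to consider the edge $\alpha$ from $n-1$ to $0$.

Suppose that $P$ contains $\alpha$ and a later path $Q$ does not. If they had the same first node, then $Q$ would be at least as long as $P$ and would contain $\alpha$. So $Q$ starts strictly after $P$ and ends no later than node $n-1$, which puts it inside $P$. This is excluded. Hence the paths containing $\alpha$ form a final segment of the list. □

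**Theorem 4** *Let $w$ be generic and let $x$ be a feasible flow with no negative pair. Then $x$ is half-integral and has integer loads. Moreover, $x$ is the average of two integral routings whose loads differ from those of $x$ by at most one.*

**Proof:** Let $\mathcal S$ be the set of paths on which $x$ is not an integer, and assume that it is nonempty. Its members are used, and by (1) it is closed under complements. Say $|\mathcal S|=2m$. We have:

$(*)$ *If $P,Q\in\mathcal S$ and $q(Q)<q(P)$, then $P\setminus Q$ contains a tight edge.*

Indeed, otherwise $\{\bar P,Q\}$ is a negative pair.

By (3), genericity and $(*)$, no member of $\mathcal S$ is inside another. Order the members as $S_1,\ldots,S_{2m}$ by Fact 3, with subscripts modulo $2m$. Every edge lies in exactly $m$ of them, and hence in a block $S_{j+1},\ldots,S_{j+m}$. Call $j$ the *type* of the edge. Each block contains exactly one of $S_i$ and $S_{i+m}$, so $S_{i+m}=\bar S_i$. Put

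$$L_j=x(S_{j+1})+\cdots+x(S_{j+m}).$$

The load of an edge of type $j$ differs from $L_j$ by an integer, and $L_j+L_{j+m}$ is an integer by (1).

For each $j$ we have $q(S_j)\ne q(S_{j+1})$, so by $(*)$ some tight edge lies in exactly one of $S_j$ and $S_{j+1}$. Its type is $j$ or $j+m$, and its load is an integer. Thus every $L_j$ is an integer, and so is every load. Since $L_j-L_{j-1}=h(S_j)-2x(S_j)$, the flow is half-integral.

Finally, set $d(S_i)=(-1)^i/2$ and $d(\bar S_i)=-d(S_i)$ for $1\le i\le m$, and set $d=0$ outside $\mathcal S$. Both $x+d$ and $x-d$ are integral routings. On any block of $m$ consecutive paths, the values of $d$ form at most two alternating runs, and each run sums to $0$ or $\pm\frac12$. So no load changes by more than one. □

**Theorem 5** *Let $w$ be normal and let $x$ be a feasible flow with no negative pair. Then $x$ has minimum cost. For rational input, a certificate of optimality can be found in polynomial time.*

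The proof takes two lemmas. We state them with a parameter $\mu$, which is $0$ here and will be negative in Section 2.3.

**Lemma 6** *Let $w$ be normal, let $T\subseteq E$, and suppose that every used pair covering $T$ has cost at least $\mu$. If each edge of $T$ lies in at least two of the used paths $S_1,S_2,S_3,S_4$ (repetitions allowed), then $\sum_i q(S_i)\ge2\mu$.*

**Proof:** As long as one of the four paths is inside another, replace it by a copy of the larger one. This process ends, because the total length grows. It keeps $T$ covered twice, and by (3) it does not increase the total quality.

Now order the four paths by Fact 3. Each edge of $T$ lies in two cyclically consecutive paths, one with an odd index and one with an even index. So $\{S_1,S_3\}$ and $\{S_2,S_4\}$ both cover $T$, and each has cost at least $\mu$. □

The next routine visits the tight edges in any order and gives each the least weight it needs.

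> **CERTIFY**$(x,\mu)$
> $z:=0$; $T:=$ the set of tight edges
> While ($T\ne\emptyset$)
> &emsp; Choose $\alpha\in T$
> &emsp; Raise $z_\alpha$ by the least $t\ge0$ that makes $C_z(P,Q)\ge\mu$ for every used pair $\{P,Q\}$ that covers $T\setminus\{\alpha\}$ and has $\alpha\notin P\cup Q$
> &emsp; $T:=T\setminus\{\alpha\}$
> EndWhile
> Output$(z)$

By (4), the raise adds $2t$ to the cost of a pair if neither path contains $\alpha$, subtracts $2t$ if both do, and otherwise has no effect. In particular, $t$ exists.

**Lemma 7** *Let $w$ be normal and let $x$ be a feasible flow whose augmenting pairs all have cost at least $\mu$. Then* CERTIFY$(x,\mu)$ *returns a vector $z\ge0$, positive only on tight edges, with $q_z(P)\ge\mu/2$ for every used path $P$.*

**Proof:** We show that the loop maintains the invariant

$$C_z(R,S)\ge\mu\quad\text{for every used pair }\{R,S\}\text{ covering }T.$$

It holds at the start by hypothesis. At the end $T$ is empty, so it applies to $\{P,P\}$ for every used $P$ and gives the lemma.

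Consider one round, with $T$ and $z$ as at its start. Let $\{R,S\}$ be a used pair covering $T\setminus\{\alpha\}$. If neither path contains $\alpha$, the choice of $t$ takes care of this pair. Otherwise the pair covers $T$, so $C_z(R,S)\ge\mu$. Its cost can then fall only if $t>0$ and $\alpha\in R\cap S$, so assume this.

By the minimality of $t$, some used pair $\{P,Q\}$ covers $T\setminus\{\alpha\}$ and has $C_z(P,Q)=\mu-2t$. Every edge of $T$ lies in at least two of $P,Q,R,S$: the edge $\alpha$ lies in $R$ and $S$, and the others are covered by both pairs. Lemma 6, applied to the normal cost function $w+z$, gives

$$C_z(R,S)\ \ge\ 2\mu-C_z(P,Q)\ =\ \mu+2t.$$

So the cost of $\{R,S\}$ is still at least $\mu$ after the raise. □

**Proof of Theorem 5:** By Lemma 7, CERTIFY$(x,0)$ returns a certificate of optimality, and Proposition 1 applies. The routine has at most $n$ rounds, each inspecting $O(k^2)$ pairs. A round at most doubles the largest $|q_z(P)|$ and the common denominator, so all numbers have polynomial size. □

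### 2.3 Polynomial Running Time

The running time also follows from Lemma 7.

**Theorem 8** *If $w$ is generic, the costs of the pairs chosen by* CANCEL *strictly increase. Hence there are at most $k^2$ augmentations.*

**Proof:** Let $\{P,Q\}$ be the pair chosen at $x$, let $\mu<0$ be its cost, and let $x'=Augment(x,P,Q)$. Take $z$ from Lemma 7. The pair covers the tight edges, so $z(\bar P\cap\bar Q)=0$, and (4) gives

$$\mu\ \le\ q_z(P)+q_z(Q)\ =\ \mu-2z(P\cap Q).$$

Therefore $z(P\cap Q)=0$ and $q_z(P)=q_z(Q)=\mu/2$.

We claim that $z$ satisfies the conclusion of Lemma 7 for $x'$ as well. An edge of positive weight lies in exactly one of $P$ and $Q$, so it stays tight. The only paths that can become used are $\bar P$ and $\bar Q$, and both have $q_z=-\mu/2>\mu/2$. This proves the claim.

By (4), every augmenting pair $\{R,S\}$ of $x'$ now has

$$C(R,S)=C_z(R,S)+2z(R\cap S)\ge\mu.$$

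Since $\{P,Q\}$ is not augmenting for $x'$ and $w$ is generic, the inequality is strict.

Thus no pair is chosen twice. There are $2k^2$ pairs $\{P,Q\}$ with $Q\ne\bar P$. Complementing both paths negates the cost, so at most $k^2$ of these have negative cost. □

Consequently CANCEL can be run in a single pass: sort the pairs of negative cost, and augment on each in turn if it is augmenting when reached. If the loads are kept up to date, this takes $O(nk^2)$ arithmetic operations. An augmentation at most doubles the common denominator of the flow values, so they too have polynomial size.

It remains to break ties.

**Lemma 9** *For every normal $w$ there is a generic $w'$ such that each pair of negative cost under $w$ has negative cost under $w'$. For rational $w$ it can be computed in polynomial time.*

**Proof:** Number the paths $P_1,\ldots,P_{2k}$ by nondecreasing length. Let $\gamma$ be the least positive difference between two pair costs, or $1$ if there is none. Put

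$$w'(P_i)=w(P_i)+\delta\,5^i,\qquad\text{where }\delta=\gamma\,5^{-2k-1}.$$

If $P$ is inside $Q$, then $P$ is shorter than $Q$ and $\bar Q$ is shorter than $\bar P$. So the added terms increase $q(P)-q(Q)$, and $w'$ is normal.

The cost of a pair $\{P,Q\}$ changes by $\delta\sum_i c_i5^i$. Here $c_i\in\{-2,\ldots,2\}$ counts $P_i$ positively among $\bar P,\bar Q$ and negatively among $P,Q$. The change is less than $\gamma/2$ in absolute value, so strict inequalities between pair costs survive. This includes comparisons with the pairs $\{P,\bar P\}$, whose cost is always $0$.

The sum $\sum_i c_i5^i$ determines the digits $c_i$. When $Q\ne\bar P$, the negative digits determine the pair. So all ties among such pairs are broken. □

**Proof of Theorem 2:** Run CANCEL with the costs $w'$. By Theorem 8 it stops within $k^2$ augmentations, at a flow $x$ with no negative pair under $w'$. Theorem 4 gives property 1. It also gives property 3, since one of the two integral routings with average $x$ costs at most $w(x)$. By Lemma 9, $x$ has no negative pair under $w$ either, so Theorem 5 gives property 2. The time bounds were checked above, and the rounding is explicit. □

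**Other Pivot Rules:** Shepherd and Zhang also allow an arbitrary choice of negative pair, with ties unbroken, starting from a half-integral feasible flow with integer loads. This version follows from Theorem 5 too. Round each step $\epsilon$ down to a multiple of $\frac12$, and skip the pair if the result is zero. This affects only pairs $\{P,P\}$. The flow stays half-integral with integer loads and its cost falls, so the process stops.

A negative pair left at the end would have to be $\{P,P\}$ with $x(P)=\frac12$. As the loads are integers, a second demand would then be split fractionally. One of its paths $Q$ has $q(Q)\le0$, so $\{P,Q\}$ would be a negative pair of distinct paths, a contradiction. The final flow is therefore half-integral and optimal.

## References

[1] A. V. Goldberg, R. E. Tarjan, Finding minimum-cost circulations by canceling negative cycles, *Journal of the ACM*, **36** (1989) 873–886.

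[2] M. Klein, A primal method for minimal cost flows with applications to the assignment and transportation problems, *Management Science*, **14** (1967) 205–220.

[3] Y.-S. Myung, H.-G. Kim, D.-W. Tcha, Optimal load balancing on SONET bidirectional rings, *Operations Research*, **45** (1997) 148–152.

[4] H. Okamura, P. Seymour, Multicommodity flows in planar graphs, *J. Combinatorial Theory B*, **31** (1981) 75–81.

[5] J. B. Orlin, M. A. Bonuccelli, D. P. Bovet, An $O(n^2)$ algorithm for coloring proper circular arc graphs, *SIAM J. Algebraic and Discrete Methods*, **2** (1981) 88–93.

[6] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[7] A. Schrijver, P. Seymour, P. Winkler, The ring loading problem, *SIAM J. Discrete Math.*, **11** (1998) 1–14.

[8] B. Shepherd, L. Zhang, A cycle augmentation algorithm for minimum cost multicommodity flows on a ring, *Discrete Applied Mathematics*, **110** (2001) 301–315.

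[9] C. Swamy, V. Traub, L. Vargas Koch, R. Zenklusen, Unsplittable cost flows from unweighted error-bounded variants, arXiv:2510.21287 (2025).

[10] A. Tucker, Coloring a family of circular arcs, *SIAM J. Applied Math.*, **29** (1975) 493–502.

[11] R. Vachani, A. Shulman, P. Kubat, J. Ward, Multicommodity flows in ring networks, *INFORMS J. Computing*, **8** (1996) 235–242.
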